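\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uf}{\mathfrak U}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\fr}[2]{\langle #1\,|\,#2\rangle}

\title[Unique ergodicity of excitatory neural fields on the line]{Unique ergodicity of excitatory stochastic neural fields on the line for all but countably many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

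\begin{document}

\begin{abstract}
We study the Amari neural field on the real line with a constant input and additive, spatially homogeneous Gaussian noise. The connectivity is any non-negative integrable convolution kernel, and the activation function is bounded and non-decreasing. The noise is white in time and is filtered in space by a non-zero, non-negative $C^1$ kernel with sufficient polynomial decay. No symmetry is assumed, and no relation between gain, decay rate and noise intensity. We prove that the field has no hysteresis: the largest stationary solution for one input lies below the smallest one for every larger input. Hence, for all but countably many inputs, all solutions synchronize and, if the activation function is Lipschitz continuous, there is a unique and strongly mixing invariant measure.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

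In Amari's model \cite{Am}, recurrent excitation allows a neural tissue to rest at either of two levels of activity under the same input. We ask whether an infinitely long tissue keeps this memory in the presence of noise. The voltage $u(t,x)$, $x\in\R$, solves
\begin{equation}\label{eq:model}
du(t,x)=\Big[-\alpha u(t,x)+\int_\R J(x-y)f(u(t,y))\,dy+I\Big]dt+\int_\R\varphi(x-y)\,W(dt,dy).
\end{equation}
Here $\alpha>0$ is the decay rate, $J\ge0$ the connectivity kernel, $f$ the activation function, $I\in\R$ the input, and $W$ a space-time white noise. If $\varphi=0$ and $f$ is a steep sigmoid, there are two stable constant equilibria for a whole interval of inputs.

The solution theory of stochastic neural fields was developed in \cite{KR,FI}, and in \cite{KS} for discontinuous $f$. A gradient structure for symmetric semidefinite kernels was found in \cite{KT}. Our starting point is the work of Otsetova and T\"olle \cite{OT}. They prove exponential mixing when the connectivity operator $K$ is Hilbert--Schmidt with a dominant semidefinite symmetric part and the decay is large. For additive noise their uniqueness condition reads $\|K\|\Lip(f)<\alpha$, and they give a variant for symmetric inhibitory kernels. Both results rest on a global contraction, which rules out bistability. Convolution kernels on the whole space are not covered, see \cite[Remark 2.9]{OT}.

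Without contraction, uniqueness in infinite volume is a question about phase transitions. Gray \cite{Gr} proved the ergodicity of monotone nearest neighbor spin systems on $\Z$ with positive rates. His proof uses that an interface between two states is a single point. To our knowledge, the case of general finite range is open. Without monotonicity, G\'acs \cite{Ga} constructed one-dimensional counterexamples. In two dimensions, Toom's monotone automaton has two invariant measures on an open set of parameters \cite{To,BG,SST}. In equilibrium, convexity of the free energy confines jumps of the magnetization to countably many values of the external field. Toom's example shows that this rule can fail for irreversible dynamics. For heat equations in infinite volume, recent results on invariant measures use dissipativity \cite{AT}, comparison principles with space-time white noise \cite{SZZ}, or a Gibbs structure \cite{BDV}. Equation \eqref{eq:model} is nonlocal and in general irreversible, and we know of no earlier uniqueness theorem for it in the bistable regime.

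Our main result shows that the equilibrium rule holds for \eqref{eq:model} at every gain and every noise intensity. Fix a weight $0<\rho\in L^1(\R)$ and let $H:=L^2(\R,\rho)$, with norm $\|\cdot\|$.

\begin{theorem}\label{thm:main}
Let $0\le J\in L^1(\R)$, let $f$ be bounded and non-decreasing, and let $\varphi\ge0$ satisfy Assumption \ref{assu:noise}. For every $I\in\R$ there are adapted solutions $u_I^-\le u_I^+$ of \eqref{eq:model}, stationary in time and space, with the following properties.
\begin{enumerate}[(i)]
\item Every solution $u$ with initial datum in $H$, see Definition \ref{def:sol}, satisfies
\[
\E\|(u(t)-u_I^+(t))_+\|^2+\E\|(u_I^-(t)-u(t))_+\|^2\longrightarrow0\qquad(t\to\infty).
\]
\item If $I<I'$, then $u_I^+\le u_{I'}^-$ almost surely.
\item For all $I$ outside an at most countable set $\mathcal E$, we have $u_I^+=u_I^-$ almost surely. For these $I$, any two solutions driven by the same noise satisfy $\E\|u(t)-\tilde u(t)\|^2\to0$.
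\item Let $f$ be Lipschitz continuous. Then the Markovian semigroup of \eqref{eq:model} on $H$ has an invariant probability measure for every $I$. For $I\notin\mathcal E$ this measure is unique, and the law of $u(t)$ converges weakly to it for every initial datum in $H$.
\end{enumerate}
\end{theorem}

The substance of the theorem is (ii). Its proof rests on two facts. White noise keeps its law when its time slices are translated by adapted amounts, and a slow translation of this kind is dominated by a small increase of the input. (Deterministic shears are a familiar tool, see for instance \cite{BCK}.) We use such translations to follow the edge of the set where two solutions are wrongly ordered. Combined with a sharp threshold estimate, this turns approximate information on a front at one scale into exact inequalities at all larger scales. The induction on scales is akin to arguments for random walks in dynamic environments \cite{BHT}.

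A second difficulty is that an interface may split into fronts between intermediate states, as happens in \cite{FM,GT}. We show that these states are again stationary solutions. If (ii) failed, we could select one of them whose droplets grow inside the smallest stationary solution at a larger input, although it does not lie below that solution.

We do not know whether $\mathcal E$ can be non-empty, and we obtain no rate of convergence. Kernels that change sign, multiplicative noise and higher dimensions are not treated.

\subsection*{Notation}
We write $z_+:=z\vee0$ and $[z]_M:=(z\wedge M)\vee(-M)$. The noise $W$ is defined on $\R^2$, and $\Fc_t$ is generated by its restriction to $(-\infty,t]\times\R$. A \emph{cell} is a square $(n,n+1]\times(j,j+1]$ with $n,j\in\Z$. The letter $g$ denotes a deterministic function in $L^2(\R^2)$ with bounded support, and $\|g\|_*:=\sup_Q\|g\|_{L^2(Q)}$, where $Q$ runs over the cells. By the Cameron--Martin theorem, $W+g$ and $W$ have equivalent laws. If $X$ is a function of the noise, $X(W')$ is the same function evaluated at $W'$. By $\varrho_\delta$ we denote a non-negative smooth mollifier supported in $[-\delta,\delta]$. Constants $c,C>0$ may change from line to line.

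\subsection*{Organization of the paper}
Section \ref{sec:2} contains the assumptions, the construction of $u_I^\pm$, and an abstract version of (ii) in discrete time. Section \ref{sec:3} provides two probabilistic tools. Section \ref{sec:4} gives a criterion for the growth of droplets. The abstract theorem is proved in Section \ref{sec:5} and applied to \eqref{eq:model} in Section \ref{sec:6}.

\section{Assumptions and examples}\label{sec:2}

\subsection{Assumptions on the neural field}

\begin{assumption}\label{assu:drift}
We have $\alpha>0$ and $0\le J\in L^1(\R)$, and $f:\R\to\R$ is bounded and non-decreasing.
\end{assumption}

\begin{assumption}\label{assu:noise}
We have $0\le\varphi\in C^1(\R)$, $\varphi\not\equiv0$, and $\varphi(x)+|\varphi'(x)|\le C(1+|x|)^{-5}$.
\end{assumption}

\begin{example}
The logistic function and the hyperbolic tangent with any gain are admissible, and so is the Heaviside function. The filter $\varphi$ may be any positive multiple of a Gaussian. The kernel may have heavy tails, or be a shifted Gaussian $J(x)=e^{-(x-x_0)^2}$. For $x_0\ne0$, the symmetric part of the latter convolution operator has the symbol $\sqrt\pi e^{-k^2/4}\cos(kx_0)$ and is indefinite.
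\end{example}

\subsection{The extremal stationary solutions}
Let $f^-$ and $f^+$ be the left and right continuous versions of $f$, and let $h:=I/\alpha$. For $t_0\in[-\infty,\infty)$ put
\[
Z(t,x):=\int_{-\infty}^t\int_\R e^{-\alpha(t-s)}\varphi(x-y)\,W(ds,dy),\qquad
\Kc_{t_0}\phi(t):=\int_{t_0}^te^{-\alpha(t-s)}J*\phi(s)\,ds.
\]

\begin{definition}\label{def:sol}
A solution of \eqref{eq:model} with datum $u_0\in H$ at time $t_0\in\R$ is a measurable random field $u=\zeta_{t_0}+\Kc_{t_0}\phi$, where $f^-(u)\le\phi\le f^+(u)$ and
\[
\zeta_{t_0}(t):=Z(t)+h+e^{-\alpha(t-t_0)}(u_0-Z(t_0)-h).
\]
\end{definition}

For continuous $f$ this is the usual mild formulation. For Lipschitz continuous $f$, Picard iteration for $u-\zeta_{t_0}$ in the supremum norm gives a unique solution, which is a Markov process in $H$.

Let $\zeta$ be a Borel function of $(t,x)$. Start the iteration $V\mapsto\Kc_{t_0}f^+(V+\zeta)$ from the constant $\|J\|_{L^1}\|f\|_\infty/\alpha$. The iterates decrease to a continuous fixed point $V^+_{t_0}[\zeta]$, which dominates every bounded $V$ with $V\le\Kc_{t_0}f^+(V+\zeta)$. Define $V^-_{t_0}[\zeta]$ symmetrically with $f^-$. Both are non-decreasing in $\zeta$. In particular, solutions exist for every admissible $f$. We omit the index $t_0=-\infty$ and set
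\[
u_I^\pm:=Z+h+V^\pm[Z+h].
\]
These are adapted stationary solutions, and they are non-decreasing in $I$.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
We have $u\le\zeta_0+V_0^+[\zeta_0]$, and $\zeta_0(t)-Z(t)-h\to0$ in $L^2(\Omega;H)$. After a time shift, it suffices to show that $(V^+_{-T}[\zeta_{-T}]-V^+[Z+h])_+(0)\to0$ in $L^2(\Omega;H)$ as $T\to\infty$. Every sequence $T\to\infty$ has a subsequence along which, almost surely, $\zeta_{-T}\to Z+h$ almost everywhere. Let $V$ be the upper limit of $V^+_{-T}[\zeta_{-T}]$ along it. Fatou's lemma and the upper semicontinuity of $f^+$ give $V\le\Kc f^+(V+Z+h)$. Thus $V\le V^+[Z+h]$, and dominated convergence applies. The lower bound is symmetric.
\end{proof}

\subsection{Monotone systems in discrete time}
Fix $\Gamma,\Lambda\ge1$ and $r\in\N$, and let $\mathcal X$ be the closed ball of radius $\Gamma$ in $L^\infty(\R)$. We consider random maps $\Psi_n:\mathcal X\to\mathcal X$, $n\in\Z$.

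\begin{assumption}\label{assu:system}\phantom{ }
\begin{enumerate}[(a)]
\item $\Psi_n$ is a measurable function of the noise in $(n,n+1]\times\R$, and the sequence $(\Psi_n)$ is covariant under the translations in $\Z\times\R$.
\item For $u\in\mathcal X$ and $|s|\le1$, the function $\Psi_nu+s$ lies in $\mathcal X$ and is $\Lambda$-Lipschitz.
\item $\Psi_nu(x)$ depends only on $u|_{[x-r,x+r]}$. It is non-decreasing in $u$ and $\Lambda$-Lipschitz in $u$ for the supremum norm.
\item $|\Psi_n(W+g)u-\Psi_n(W)u|\le\Lambda\|g\|_*$, and the difference is non-negative if $g\ge0$.
\end{enumerate}
\end{assumption}

Let $\Phi_s^{m,n}$ be the flow of the recursion $u(n+1)=\Psi_nu(n)+s$ from time $m$ to time $n$. We call $s\in[-1,1]$ the \emph{tilt}.

\begin{definition}
A \emph{phase} of tilt $s$ is a solution $b=(b(n,x))_{n\in\Z,x\in\R}$ of this recursion which is an adapted function of $W$ and is covariant under $\Z\times\R$. We write $\E b:=\E b(0,0)$. For phases $a,b$, the \emph{front} of tilt $s$ started at $(m,y)$ is
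\[
\fr ba_s^{m,y}(n):=\Phi_s^{m,n}\big[b(m)1_{(-\infty,y]}+a(m)1_{(y,\infty)}\big],\qquad n\ge m.
\]
\end{definition}

By (b) and (c), monotone limits of phases with convergent tilts are phases. In the same way, $U_s^\pm(n):=\lim_{m\to-\infty}\Phi_s^{m,n}(\pm\Gamma)$ are the largest and the smallest phase of tilt $s$. For a phase $b$ of tilt $s$, the limit
\[
\mathsf C_{s'}b(n):=\lim_{m\to-\infty}\Phi_{s'}^{m,n}b(m)
\]
is monotone. It defines a phase of tilt $s'$, which is non-decreasing in $b$ and in $s'$. For $s'\ge s$ it is the smallest such phase above $b$, and for $s'\le s$ the largest one below $b$.

The next assumption says that the noise can create large droplets.

\begin{assumption}\label{assu:seed}
For all $s<s'$ and $\ell>0$ there is $g\ge0$, supported in $\{t\le0\}$, such that each of the inequalities $U^-_{s'}(W+g)\ge U_s^+(W)$ and $U_s^+(W-g)\le U^-_{s'}(W)$ holds on $\{0\}\times[-\ell,\ell]$ with probability at least $3/4$.
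\end{assumption}

\begin{theorem}\label{thm:discrete}
Under Assumptions \ref{assu:system} and \ref{assu:seed}, $U_s^+\le U_{s'}^-$ almost surely for $0<s<s'<1$.
\end{theorem}

Both assumptions are preserved by the reflection $x\mapsto-x$ and by the change of sign $(u,W,s)\mapsto(-u,-W,-s)$. They are in force until the end of Section \ref{sec:5}.

A \emph{shear} of slope $\beta$ is a sequence $(\sigma_n)_{n\in\Z}$ of countably valued random variables with $|\sigma_{n+1}-\sigma_n|\le\beta$, such that $\sigma_n$ is $\Fc_n$-measurable and equals a deterministic constant for all sufficiently negative $n$. Put $W^\sigma(dt,dx):=W(dt,\sigma_n+dx)$ for $t\in(n,n+1]$. Given $\Fc_n$, this slice is a white noise. Hence $W^\sigma$ has the law of $W$.

\begin{lemma}\label{lem:shear}
Let $\sigma$ be a shear of slope $\beta$ and let $\tau\ge\Lambda\beta$. Then
\[
\Phi^{m,n}_{s-\tau}(W^\sigma)[u(\cdot+\sigma_m)]\le(\Phi_s^{m,n}u)(\cdot+\sigma_n)\le\Phi^{m,n}_{s+\tau}(W^\sigma)[u(\cdot+\sigma_m)].
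\]
If $b\le b'$ are phases of tilts $s$ and $s+\tau$, then
\[
b(W^\sigma)(n,x)\le b'(n,x+\sigma_n),\qquad b(n,x+\sigma_n)\le b'(W^\sigma)(n,x).
\]
The same holds with $\sigma=0$ and $W+g$ in place of $W^\sigma$, if $\|g\|_*\le\beta$.
\end{lemma}

\begin{proof}
A solution $X$ of tilt $s$ satisfies $X(n+1,\cdot+\sigma_n)=\Psi_n(W^\sigma)[X(n,\cdot+\sigma_n)]+s$. By (b), the left side differs from $X(n+1,\cdot+\sigma_{n+1})$ by at most $\Lambda\beta$. The first claim follows by induction. The second holds for very negative $n$, by covariance and adaptedness, and is propagated by the first. For $W+g$, use (d) instead of (b).
\end{proof}

\section{Sharp thresholds and steering}\label{sec:3}

\subsection{Sharp thresholds}
Call a bounded function $G$ of the noise \emph{$\kappa$-regular} if $|G(W+g)-G(W)|\le\kappa\|g\|_*$ almost surely for each $g$. Such a function has a Malliavin derivative $DG$, see \cite[Section 5.11]{Bo}. Testing $DG$ against a countable dense set of $g$ shows that $d_Q(G):=\|DG\|_{L^2(Q)}$ satisfies $\sum_Qd_Q(G)\le\kappa$ almost surely. The next lemma is a version of the inequalities of Talagrand \cite{Ta} and Friedgut \cite{Fr}, with the proof of \cite{CL,Au}.

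\begin{lemma}\label{lem:influence}
Let $G$ be $\kappa$-regular and $M\ge2$. Let $\mathcal J$ be a set of cells with $\E d_Q(G)\le\kappa/M$ for $Q\in\mathcal J$, and let $\mathcal G$ be generated by the noise in the other cells. Then
\[
\E|G-\E[G\,|\,\mathcal G]|^2\le\frac{C\kappa}{\log M}\sum_Q\E d_Q(G).
\]
\end{lemma}

\begin{proof}
Expand $G$ in Hermite polynomials, using an orthonormal basis adapted to the cells, and split the expansion at degree $k:=\frac14\log M$. With the Ornstein--Uhlenbeck semigroup $T_t$, this bounds the left side by
\[
k^{-1}\sum_Q\E d_Q^2+e^{2k}\sum_{Q\in\mathcal J}\|T_1d_Q\|_{L^2}^2 .
\]
In the first sum use $d_Q\le\kappa$. In the second, hypercontractivity and $1+e^{-2}<8/7$ give $\|T_1d_Q\|_{L^2}^2\le\|d_Q\|_{L^{8/7}}^2\le\kappa M^{-3/4}\E d_Q$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $F$ be $\Lambda$-regular, with spatial translates $F_j$, $j\in\Z$. Let $M\ge2$ be even. If $\P(\max_{0\le j<M}F_j>\theta)\le1/4$, then
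\[
\P(F>\theta+\tau)\le\exp(-c\tau\sqrt{\log M}),\qquad\tau>0,
\]
where $c$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Put $F^*_y:=\max_{y\le j<y+M}F_j$ and $p(t):=\P(F_0^*>t)$. Let $t\ge\theta$ and $\tau_0>0$, and define
\[
G:=\frac1M\sum_{y=0}^{M-1}\chi(F_y^*),\qquad\chi(z):=1\wedge\frac{(z-t)_+}{\tau_0}.
\]
Then $G$ is $\kappa$-regular with $\kappa=\Lambda/\tau_0$. The summands are translates of each other, so $\E d_Q(G)\le\kappa/M$ for all $Q$. The derivative of $\chi(F_y^*)$ vanishes on $\{F_y^*\le t\}$, so $\sum_Q\E d_Q(G)\le\kappa p(t)$. Lemma \ref{lem:influence} gives $\operatorname{Var}G\le C\kappa^2p(t)/\log M$.

Since $\P(G>0)\le2p(t)\le1/2$, we have $\operatorname{Var}G\ge\frac12\E G^2$. If $F_j>t+\tau_0$ for some $j\in[M/2,3M/2)$, then $G\ge1/2$. Hence $\operatorname{Var}G\ge p(t+\tau_0)/8$. Taking for $\tau_0$ a large multiple of $\Lambda/\sqrt{\log M}$, we obtain $p(t+\tau_0)\le p(t)/2$. Iteration proves the claim.
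\end{proof}

\subsection{Steering}
The next lemma says that a slow observer, who knows only the past, can meet a fast random path with a probability much larger than the bound in Lemma \ref{lem:threshold}. Put
\[
\lambda(L):=(\log L)^{-1/40}.
\]
We use Bourgain's variational inequality \cite[Section 3]{Bou}, see also \cite{JKRW}. For $\psi\in\ell^2(\Z)$ let $\psi_n(t):=\frac1n\sum_{j=0}^{n-1}\psi(t-j)$. Then
\begin{equation}\label{eq:bourgain}
\|\mathcal V\psi\|_{\ell^2}\le C\|\psi\|_{\ell^2},\qquad
\mathcal V\psi(t):=\sup_{n_1<n_2<\cdots}\Big(\sum_i|\psi_{n_{i+1}}(t)-\psi_{n_i}(t)|^3\Big)^{1/3}.
\end{equation}

\begin{lemma}\label{lem:steer}
Let $C_0\ge1$, let $L$ be a large integer depending on $C_0$, and let $\lambda(L)/2\le\lambda\le1$. Let $(e_i)_{0\le i\le L}$ be countably valued and adapted to a filtration $(\mathcal G_i)$, with
\[
e_{i+1}\le e_i+C_0,\qquad|e_i|\le C_0L.
\]
Let $\mathcal T\subset\{0,\dots,L\}$ be any random set with $\P(|\mathcal T|\ge\lambda L)\ge1/8$. Then there are a deterministic $t\le L$ and countably valued $B_0,\dots,B_t$ such that $B_0$ is deterministic, $B_{i+1}$ is $\mathcal G_i$-measurable, $|B_{i+1}-B_i|\le\lambda$, and
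\[
\P\big(t\in\mathcal T,\ |B_t-e_t|\le\lambda\big)\ge\exp(-(\log L)^{1/4}).
\]
\end{lemma}

\begin{proof}
Let $A:=12C_0/\lambda$ and $\gamma_i:=\max_{m\le i}(e_m-A(i-m))$. This process is adapted, $|\gamma_i|\le C_0L$, and its increments lie in $[-A,C_0]$. Whenever $\gamma_i\ne e_i$, the last increment equals $-A$. So this happens at most $3C_0L/A=\lambda L/4$ times.

Apply \eqref{eq:bourgain} to $\psi(i):=\gamma_i-\gamma_{i-1}$, extended by zero. For a suitable $C$, the bound $\mathcal V\psi(t)\le C\lambda^{-3/2}$ fails for at most $\lambda L/4$ times $t$. Call $t$ \emph{good} if this bound holds, $t\in\mathcal T$, $\gamma_t=e_t$ and $t\ge\lambda L/8$. With probability at least $1/8$ there are at least $\lambda L/4$ good times. We can therefore fix a $t$ which is good with probability at least $\lambda/40$.

Let $k:=\lfloor\log_2t\rfloor$, $\beta:=\lambda/12$, and $v_i:=2^{-i}(\gamma_t-\gamma_{t-2^i})$ for $0\le i\le k$. We approximate $v_i$ by $\hat v_i\in\beta\Z$. Start by rounding $v_0$, and round anew only when $v_i$ differs by more than $\beta$ from the last value that was rounded. Then $|\hat v_i-v_i|\le2\beta$. If $t$ is good, there are at most $C\lambda^{-15/2}\le C(\log L)^{3/16}$ updates. Let $p_{k+1}$ be $\gamma_t$ rounded to $2^{k+1}\beta\Z$. When $t$ is good, the list $(\hat v_0,\dots,\hat v_k,p_{k+1})$ takes at most $\exp(C(\log L)^{3/16}\log\log L)$ values. Hence there is a deterministic list such that, with probability at least $\exp(-(\log L)^{1/4})$, the time $t$ is good and this list occurs.

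Fix this list, and define the predictions $p_i:=\gamma_{t-2^i}+2^i\hat v_i$, $0\le i\le k$. The prediction $p_i$ is known at time $t-2^i$. Let $B_0:=p_{k+1}$. Between the times $t-2^i$ and $t-\lfloor2^{i-1}\rfloor$, let $B$ move towards $p_i$ at speed $\lambda$, stopping on arrival. Before time $t-2^k$ it does not move.

On the event above, $|p_i-\gamma_t|\le2^{i+1}\beta$ for all $i\le k+1$. Thus $|p_i-p_{i+1}|\le2^{i-1}\lambda$, and each $p_i$ is reached in time. In particular $B_t=p_0$, and $|p_0-e_t|\le\lambda$.
\end{proof}

\section{Fronts and droplets}\label{sec:4}

This section proves the following criterion. It is essential that $\eps$ does not depend on the phases.

\begin{proposition}[Invasion]\label{prop:invasion}
Let $0<\eta<1/16$, $q:=10\eta$ and $\omega:=\eta/(4\Lambda)$. There is $\eps=\eps(\eta,r,\Lambda)>0$ with the following property. Let $a\le b$ be phases of tilt $s\le1-16\eta$, and let $v,v'\in[-r-2,r+2]$ satisfy $v'\le v+\omega$. Suppose that
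\begin{align}
\liminf_{N\to\infty}\big(\E\,\mathsf C_{s+q}b-\E\fr ba_{s+q}^{0,0}(N,vN)\big)&<\eps,\label{eq:right}\\
\liminf_{N\to\infty}\big(\E\,\mathsf C_{s+q}b-\E\fr ab_{s+q}^{0,0}(N,v'N)\big)&<\eps.\label{eq:left}
\end{align}
Then every phase $Y\ge a$ of tilt at least $s+16\eta$ satisfies $Y\ge b$.
\end{proposition}

In this section $c$, $C$, $C_1$ and $C_2$ depend only on $r$ and $\Lambda$.

\subsection{Deficits}
For $0\le\theta\le q$ put
\[
a_\theta:=\mathsf C_{s+\theta}a,\qquad b_\theta:=\mathsf C_{s+\theta}b,\qquad A_\theta^{m,y}:=\fr{b_\theta}{a_\theta}^{m,y}_{s+q+\theta}.
\]
The front $A_\theta^{m,y}$ is non-decreasing in $\theta$ and $y$. By monotonicity and finite range,
\begin{equation}\label{eq:cone}
A_\theta^{m,y}\ge a_\theta,\qquad A_\theta^{m,y}(n,x)\ge b_\theta(n,x)\quad\text{for }x\le y-r(n-m).
\end{equation}
We say that $A_\theta^{m,y}$ has a \emph{deficit} at $(n,x)$ if $A_\theta^{m,y}(n,x)<b_{q-\theta}(n,x)$. For a shear $\sigma$ of slope $\beta\le\theta/\Lambda$, Lemma \ref{lem:shear} gives the implication
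\begin{equation}\label{eq:transfer}
\begin{gathered}
A_\theta^{m,y}\text{ has a deficit at }(n,x)\text{ for the noise }W\\
\Longrightarrow\quad A_{\theta-\Lambda\beta}^{m,y-\sigma_m}\text{ has a deficit at }(n,x-\sigma_n)\text{ for the noise }W^\sigma.
\end{gathered}
\end{equation}
The same holds with $\sigma=0$ for the noise $W+g$, if $\|g\|_*\le\beta$. Define
\[
\pi_\theta(n,z,L):=\P\big(A_\theta^{0,0}\text{ has a deficit in }\{n\}\times[z-L,z]\big).
\]
This is non-increasing in $\theta$. It is non-decreasing in $z$, because moving the window to the right amounts to moving the initial step to the left. Consequently it is subadditive in $L$.

\begin{lemma}\label{lem:boost}
If $L\ge16$ and $\pi_\theta(n,z,L)\le1/4$, then for $L'>0$ and $0<\tau\le q-\theta$,
\[
\pi_{\theta+\tau}(n,z-\sqrt L,L')\le(1+2L'/L)\exp(-c\tau\sqrt{\log L}).
\]
\end{lemma}

\begin{proof}
Let $F$ be the supremum of those $\theta'\in[0,q]$ for which $A_{\theta'}^{0,0}$ has a deficit at time $n$ in the window of length $L/2$ ending at $z-\sqrt L$, with $\sup\emptyset:=0$. By \eqref{eq:transfer} for $W+g$, the function $F$ is $\Lambda$-regular. Let $M$ be the largest even integer not exceeding $\sqrt L$. For $0\le j<M$, the translate $F_j$ concerns the larger front $A^{0,j}$ and a window inside $[z-L,z]$. Thus $\P(\max_{0\le j<M}F_j>\theta)\le1/4$. Now use Lemma \ref{lem:threshold} with $\tau/2$, and subadditivity.
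\end{proof}

\subsection{From mean values to exact inequalities}
We first show that deficits which are likely in a long window are likely in a much shorter one, at a slightly smaller level $\theta$.

\begin{lemma}\label{lem:descent}
Let $L$ be a large integer, $n>L$, and $\theta':=\theta-(\Lambda+1)\lambda(L)\ge0$. If $\pi_\theta(n,z,L)>1/4$, then
\[
\pi_{\theta'}(n',z+CL,\lfloor\sqrt L\rfloor)>1/4\qquad\text{for some }n'\in[n-L,n].
\]
\end{lemma}

\begin{proof}
Call $(m,j)\in\N\times\Z$ open if $A_\theta^{0,0}$ has a deficit in $\{m\}\times[j,j+1]$. The tilt of $A_\theta^{0,0}$ is at least that of $b_{q-\theta}$. So if $(m+1,j)$ is open, then $(m,j')$ is open for some $j'$ with $|j'-j|\le r$.

Consider open paths with steps of length at most $r$ which start at time $n-L$ within distance $(r+2)L$ of $z$. Let $\mathcal T$ be the set of $i\le L$ such that one of them reaches time $n-L+i$. For $i\in\mathcal T$, let $z+e_i$ be the rightmost point reached at that time. Otherwise let $e_i:=e_{i-1}$, with $e_{-1}:=0$. Then $e_i$ is $\Fc_{n-L+i}$-measurable, $e_{i+1}\le e_i+r$ and $|e_i|\le CL$. By hypothesis, $|\mathcal T|=L+1$ with probability greater than $1/4$.

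Take $t$ and $B$ from Lemma \ref{lem:steer} with $\lambda=\lambda(L)$. Necessarily $|B_0|\le CL$. Put $n':=n-L+t$ and $\sigma_{n-L+i}:=B_i$, extended by constants on both sides. If $t\in\mathcal T$ and $|B_t-e_t|\le\lambda$, then \eqref{eq:transfer} shows that, for the noise $W^\sigma$, the front $A^{0,-B_0}_{\theta-\Lambda\lambda}$ has a deficit in $\{n'\}\times[z-1,z+2]$. Since $W^\sigma$ is a white noise,
\[
\pi_{\theta-\Lambda\lambda}(n',z+B_0+2,3)\ge\exp(-(\log L)^{1/4}).
\]
If the conclusion failed for a large enough $C$, Lemma \ref{lem:boost} would bound the left side by $2\exp(-c(\log L)^{19/40})$. This is impossible for large $L$.
\end{proof}

\begin{lemma}\label{lem:exact}
There are $\eps>0$ and $L_0$, depending only on $\eta,r,\Lambda$, such that the following holds. If $N\ge1$ and $\E(b_q-A_0^{0,0})(N,z)\le\eps$, then for integers $k\ge2L_0$ and all $L'>0$,
\[
\pi_{2\eta}(N+k,z-C_1k,L')\le(1+CL'/k)\exp(-c\eta\sqrt{\log k}).
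\]
\end{lemma}

\begin{proof}
The field $\Delta:=b_q-A_0^{0,0}$ is non-negative, and $2\Lambda$-Lipschitz in $x$ at positive times. By \eqref{eq:cone}, $A_0^{0,0}\ge A_0^{m,-rm}$ after time $m$. Hence
\begin{equation}\label{eq:mean}
\E\Delta(n,x)\le\eps\qquad\text{for }N\le n\le N+k,\quad x\le z-rk.
\end{equation}
Let $L:=\lfloor k/2\rfloor$. By Lemma \ref{lem:boost}, it suffices to prove $\pi_\eta(N+k,z-(C_1-1)k,L)\le1/4$.

Suppose that this fails. Apply Lemma \ref{lem:descent} repeatedly, until the length of the window drops below a large integer $L_0$. The lengths used sum to at most $2L$. The corresponding values of $\lambda$ grow geometrically and sum to at most $C\lambda(L_0)$. For $L_0=L_0(\eta,r,\Lambda)$ and $C_1$ large enough, we obtain
\[
\pi_{\eta/2}(n,z-rk,L_0)>1/4\qquad\text{for some }n\in[N,N+k].
\]
At positive times $A_{\eta/2}^{0,0}\ge A_0^{0,0}+\eta/2$. So $\Delta\ge\eta/2$ at a deficit of $A_{\eta/2}^{0,0}$, and then the integral of $\Delta$ over the window is at least $\eta^2/(16\Lambda)$. This contradicts \eqref{eq:mean} if $\eps:=\eta^2/(64\Lambda L_0)$.
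\end{proof}

We fix this $\eps$. Note that $\E A_0^{0,0}(N,-rN)=\E[\Phi^{0,N}_{s+q}b(0)](0)\to\E b_q$. Applying Lemma \ref{lem:exact} with one large $N$ and $z=-rN$, we get
\begin{equation}\label{eq:relax}
\pi_{2\eta}(n,-C_2n,L')\le(1+CL'/n)\exp(-c\eta\sqrt{\log n})\qquad\text{for all large }n.
\end{equation}

\subsection{From one scale to all scales}

\begin{lemma}\label{lem:ascent}
Let $\ell$ be a sufficiently large integer, $\lambda:=\lambda(\ell)$, $2\eta\le\theta\le3\eta$ and $|w|\le r+3$. If $\pi_\theta(\ell,w\ell,\ell)\le1/4$, then
\[
\pi_{\theta+(\Lambda+1)\lambda}(L,(w-C\lambda)L,L)\le1/4\qquad\text{for all integers }L\in[\ell^2,\ell^4].
\]
\end{lemma}

\begin{proof}
Let $\theta':=\theta+(\Lambda+1)\lambda\le q/2$, $w':=w-3\lambda$, and $k:=\lfloor(1-\lambda)L/\ell\rfloor\in[\ell/2,\ell^3]$. Call $(m,y)$ \emph{slow} if $A_{\theta'}^{m,y}$ has a deficit at time $m+\ell$ in $[y-r\ell,y+w'\ell]$. Define $y_0:=0$ and
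\[
y_{i+1}:=\begin{cases}y_i-r\ell&\text{if }(i\ell,y_i)\text{ is slow},\\ y_i+w'\ell&\text{otherwise}.\end{cases}
\]
Then $y_i$ is $\Fc_{i\ell}$-measurable. From \eqref{eq:cone} and $b_{q-\theta'}\ge b_{\theta'}$, induction gives
\begin{equation}\label{eq:restart}
A_{\theta'}^{0,0}\ge A_{\theta'}^{i\ell,y_i}\qquad\text{after time }i\ell.
\end{equation}

Let $\mathcal T$ be the set of $i<k$ for which $(i\ell,y_i)$ is slow. We claim that $\P(|\mathcal T|\ge\lambda k)<1/8$. Otherwise, apply Lemma \ref{lem:steer} to $e_i:=y_i/\ell$, $0\le i\le k$. Put $\sigma_{i\ell}:=\ell B_i$, interpolate linearly, and extend by constants. Since $B_{i+1}$ is $\Fc_{i\ell}$-measurable, this is a shear of slope $\lambda$. Suppose that $t\in\mathcal T$ and $|\sigma_{t\ell}-y_t|\le\lambda\ell$. By \eqref{eq:transfer} and monotonicity in the position of the step, the front $A_{\theta+\lambda}^{t\ell,-\lambda\ell}$ has, for the noise $W^\sigma$, a deficit at time $(t+1)\ell$ in $[-(r+\lambda)\ell,(w'+\lambda)\ell]$. Therefore
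\[
\pi_{\theta+\lambda}(\ell,(w-\lambda)\ell,C\ell)\ge\exp(-(3\log\ell)^{1/4}).
\]
Lemma \ref{lem:boost} bounds the left side by $C\exp(-c(\log\ell)^{19/40})$. This proves the claim.

So with probability at least $7/8$ we have $y_k\ge y:=(w-C\lambda)L$. The remaining time $n:=L-k\ell$ lies in $[\lambda L,2\lambda L]$. By \eqref{eq:restart} and \eqref{eq:relax},
\[
\pi_{\theta'}(L,y-C_2n,L)\le\tfrac18+\pi_{\theta'}(n,-C_2n,L)\le\tfrac18+C\lambda^{-1}e^{-c\eta\sqrt{\log\ell}}\le\tfrac14.\qedhere
\]
\end{proof}

\subsection{Growth of a droplet}

\begin{proof}[Proof of Proposition \ref{prop:invasion}]
\emph{Step 1: the two fronts.} Let $\delta>0$ be small. By \eqref{eq:right}, Lemma \ref{lem:exact} applies with $z=vN$ for arbitrarily large $N$. With $k:=\lceil\delta N\rceil$ and $\ell:=N+k$, it gives $\pi_{2\eta}(\ell,(v-\omega/2)\ell,\ell)\le1/4$ for arbitrarily large $\ell$.

Every integer $L\ge\ell^2$ is the end of a chain $\ell=\ell_0,\ell_1,\dots$ with $\ell_i^2\le\ell_{i+1}\le\ell_i^4$, and then $\sum_i\lambda(\ell_i)\le C\lambda(\ell)$. Fixing $\ell$ large and iterating Lemma \ref{lem:ascent}, we obtain $\pi_{3\eta}(L,(v-\omega)L,L)\le1/4$ for all $L\ge\ell^2$.

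Apply \eqref{eq:transfer} with the deterministic shear $\sigma_n=4\omega n_+$. It gives $\pi_{4\eta}(L,(v+3\omega)L,L)\le1/4$. By Lemma \ref{lem:boost}, \eqref{eq:cone} and $q-5\eta=5\eta$, the inequality
\begin{equation}\label{eq:R}
\fr{b_{5\eta}}{a_{5\eta}}^{0,0}_{s+15\eta}(L)\ge b_{5\eta}(L)\quad\text{on }(-\infty,(v+2\omega)L]
\end{equation}
fails with probability at most $C\exp(-c\eta\sqrt{\log L})$, for all large $L$. By reflection, \eqref{eq:left} gives the same bound for
\begin{equation}\label{eq:L}
\fr{a_{5\eta}}{b_{5\eta}}^{0,0}_{s+15\eta}(L)\ge b_{5\eta}(L)\quad\text{on }[(v'-2\omega)L,\infty).
\end{equation}

\emph{Step 2: the droplet.} Let $\ell_*$ be large. Define deterministic times and intervals by $m_0:=0$, $[x_0,y_0]:=[-\ell_*,\ell_*]$, $L_i:=\lfloor(y_i-x_i)/(2r)\rfloor$, and
\[
m_{i+1}:=m_i+L_i,\qquad x_{i+1}:=x_i+(v'-2\omega)L_i,\qquad y_{i+1}:=y_i+(v+2\omega)L_i.
\]
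Since $v'\le v+\omega$, the lengths $y_i-x_i$ grow geometrically. So for large $\ell_*$, with probability at least $3/4$, the translate of \eqref{eq:R} by $(m_i,y_i)$ and the translate of \eqref{eq:L} by $(m_i,x_i)$ hold with $L=L_i$ for all $i$.

By Assumption \ref{assu:seed} there is $g\ge0$, supported in $\{t\le0\}$, such that $Y':=Y(W+g)$ satisfies $Y'(0)\ge b_{5\eta}(0)$ on $[x_0,y_0]$ with probability at least $3/4$. Here $b_{5\eta}$ is still evaluated at $W$. By Assumption \ref{assu:system} (d), $Y'\ge Y\ge a_{5\eta}$. After time $0$, the field $Y'$ is driven by $W$.

Suppose that $Y'(m_i)\ge b_{5\eta}(m_i)$ on $[x_i,y_i]$. At time $m_{i+1}$, the field $Y'$ then dominates the translated front of \eqref{eq:R} on $[x_i+rL_i,\infty)$, and that of \eqref{eq:L} on $(-\infty,y_i-rL_i]$. These half-lines cover $\R$. By induction, with probability at least $1/2$,
\[
Y'(m_i)\ge b_{5\eta}(m_i)\ge b(m_i)\quad\text{on }[x_i,y_i]\quad\text{for all }i.
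\]

\emph{Step 3: conclusion.} On this event, $(b-Y)_+\le Y'-Y$ on each $\{m_i\}\times[x_i,y_i]$. White noise is ergodic under spatial translations. So the averages of $Y$ and $(b-Y)_+$ over these sets converge in probability to $\E Y$ and $\E(b-Y)_+$. The averages of $Y'$ also converge in probability to $\E Y$, because $W+g$ and $W$ have equivalent laws. Hence $\E(b-Y)_+=0$.
\end{proof}

\section{Ordering of the phases}\label{sec:5}

Fix $0<s_0<s_1<1$, and put
\[
Y:=U^-_{s_1},\qquad a_s:=\mathsf C_sY\quad(0<s<s_0).
\]
Thus $a_s$ is the largest phase of tilt $s$ below $Y$. A \emph{family} $b=(b_s)$ consists of phases $b_s\ge a_s$ of tilt $s$, non-decreasing in $s$ and defined for all but countably many $s\in(0,s_0)$. Relations between families are understood up to countably many $s$. A family is \emph{trivial} if $b_s=a_s$, or equivalently $b_s\le Y$. We shall show that every family is trivial.

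\subsection{Intermediate phases}
The next lemma identifies what an observer travelling at speed $v$ sees inside an interface. Fix a free ultrafilter $\Uf$ on $\N$. It only serves to choose limit points consistently.

\begin{lemma}\label{lem:fan}
For every family $b$ and every $v\in\R$ there are families $\mathsf R_vb\le b$ and $\mathsf L_vb\le b$ such that, for all but countably many $s$,
\[
\fr{b_s}{a_s}_s^{-N,-vN}\to(\mathsf R_vb)_s,\qquad\fr{a_s}{b_s}_s^{-N,-vN}\to(\mathsf L_vb)_s
\]
along $\Uf$, in $L^1(\Omega)$ at every point. The maps $\mathsf R_v$ and $\mathsf L_v$ preserve order.
\end{lemma}

\begin{proof}
We treat $\mathsf R_v$. Let $X_s^N(y):=\fr{b_s}{a_s}_s^{-N,y-vN}(0,0)$, which is non-decreasing in $s$ and $y$. For $k\le N$, let $\sigma^y$ be the deterministic shear which equals $y$ up to time $-k$, equals $0$ from time $0$ on, and is linear in between. Lemma \ref{lem:shear} gives
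\begin{equation}\label{eq:fan1}
X_{s-\tau}^N(y)\le X_s^N(0)(W^{\sigma^y})\le X_{s+\tau}^N(y),\qquad\tau\ge\Lambda|y|/k.
\end{equation}
Taking $k=N$ and expectations, we get
\begin{equation}\label{eq:fan2}
\E X_{s-\tau}^N(0)\le\E X_s^N(y)\le\E X_{s+\tau}^N(0),\qquad\tau\ge\Lambda|y|/N.
\end{equation}

\emph{Step 1: compactness.} Let $S\subset(0,s_0)$ be a compact interval, $G^N(y):=\int_SX_s^N(y)\,ds$ and $G^N:=G^N(0)$. We claim that $\{G^N\}$ is relatively compact in $L^1(\Omega)$. By Lemma \ref{lem:shear}, $G^N$ is $2\Gamma\Lambda$-regular.

Let $1\le y\le M$, where $M/k$ is small. By \eqref{eq:fan1}, $|G^N(W^{\sigma^y})-G^N(y)|\le CM/k$. By \eqref{eq:fan2} and monotonicity, $\E|G^N(y)-G^N|\le CM/N$. Hence
\[
\tilde G:=\frac1M\sum_{y=1}^MG^N(W^{\sigma^y})\quad\text{satisfies}\quad\E|\tilde G-G^N|\le CM/k.
\]
The function $\tilde G$ is $C$-regular, since a translated cell meets at most two cells. A cell $Q$ before time $-k$ is moved by the $M$ shears to $M$ different cells, so $\E d_Q(\tilde G)\le C/M$. Let $\mathcal G$ be generated by the noise after time $-k$. Lemma \ref{lem:influence} yields, uniformly in $N\ge k$,
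\[
\E|G^N-\E[G^N\,|\,\mathcal G]|\le CM/k+C(\log M)^{-1/2}.
\]
The right side can be made arbitrarily small.

For fixed $k$, consider the random variables $(\Phi_s^{-k,0}u)(0)$, where $s\in S$ and $u\in\mathcal X$ is deterministic and $\Lambda$-Lipschitz. They form a compact subset of $L^1(\Omega)$, by Assumption \ref{assu:system} (c) and the Arzel\`a--Ascoli theorem. The state at time $-k$ is independent of $\mathcal G$. So for $N>k$ the variable $|S|^{-1}\E[G^N\,|\,\mathcal G]$ lies in the closed convex hull of this set, which is compact. This proves the claim.

\emph{Step 2: the limit.} Let $s$ be a continuity point of the monotone function $s\mapsto\lim_\Uf\E X_s^N(0)$. Take $S=[s,s+\tau]$. By monotonicity, the $L^1$-distance between $\tau^{-1}G^N$ and $X_s^N(0)$ is the difference of their means. Its limit along $\Uf$ tends to $0$ with $\tau$. Since $G^N$ converges along $\Uf$, so does $X_s^N(0)$. By \eqref{eq:fan2} and monotonicity in $y$, every $X_s^N(y)$ has the same limit.

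As $a_s$ and $b_s$ are solutions, finite range gives, at all times after $m$ and $m'$,
\[
\fr{b_s}{a_s}_s^{m,y-r|m-m'|}\le\fr{b_s}{a_s}_s^{m',y}\le\fr{b_s}{a_s}_s^{m,y+r|m-m'|}.
\]
So the limit is unchanged when the starting point $(-N,-vN)$ is moved by a fixed vector in $\Z\times\R$. By translation, the fronts converge at every point to a covariant adapted field. They are uniformly Lipschitz, so the convergence is locally uniform in probability. By Assumption \ref{assu:system} (c), the limit is a phase of tilt $s$. All order relations pass to the limit.
\end{proof}

The following observation connects these limits with Proposition \ref{prop:invasion}.

\begin{lemma}\label{lem:link}
Let $a',b',p$ be phases of tilt $s$. Suppose that $(p-\fr{b'}{a'}_s^{-N,-vN})_+\to0$ along $\Uf$, in $L^1(\Omega)$ at every point. Then, for $s'>s$,
\[
\lim_\Uf\E\fr{b'}{a'}_{s'}^{0,0}(N,vN)\ge\E\,\mathsf C_{s'}p.
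\]
\end{lemma}

\begin{proof}
Translate $(N,vN)$ to the origin, and lower the tilt to $s$ except during the last $k$ steps. This bounds the limit from below by $\E[\Phi_{s'}^{-k,0}p(-k)](0)$. Let $k\to\infty$.
\end{proof}

\subsection{Selection of a growing phase}

\begin{lemma}\label{lem:hole}
If $\mathsf R_vb$ and $\mathsf L_vb$ are both trivial for some $|v|\le r+2$, then $b$ is trivial.
\end{lemma}

\begin{proof}
For all but countably many $s$, both fronts in Lemma \ref{lem:fan} converge to $a_s$. Apply Lemma \ref{lem:link} and Proposition \ref{prop:invasion} to the system with reversed sign, in which $-a_s$ invades $-b_s$. Both speeds equal $v$, and both lower limits vanish for every small $\eta$. We conclude that every phase below $b_s$ of tilt less than $s$ lies below $a_s$. Thus $b_{s'}\le a_s\le Y$ for $s'<s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Suppose that a non-trivial family exists. Put $\eta:=(s_1-s_0)/16$, and take $q,\omega,\eps$ from Proposition \ref{prop:invasion}. By finite range, $\mathsf R_vb$ is trivial for $v>r$ and equals $b$ for $v<-r$. Hence
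\[
v_*:=\inf\{v:\mathsf R_vb\text{ is trivial for some non-trivial }b\}\in[-r,r].
\]
Choose $v\in[v_*,v_*+\omega)$ and a non-trivial $b^0$ such that $\mathsf R_vb^0$ is trivial.

Let $b\le b^0$ be non-trivial. Then $\mathsf R_{v-\omega}b$ is non-trivial, because $v-\omega<v_*$. Also, $\mathsf R_vb\le\mathsf R_vb^0$ is trivial, so $\mathsf L_vb$ is non-trivial by Lemma \ref{lem:hole}. It follows that
\[
b^{k+1}:=\mathsf L_v\mathsf R_{v-\omega}b^k,\qquad k\ge0,
\]
defines a decreasing sequence of non-trivial families. They satisfy $b^{k+1}\le\mathsf R_{v-\omega}b^k$ and $b^{k+1}\le\mathsf L_vb^k$.

Let $\bar b^k$ and $\bar a$ be the increasing limits of $b_s^k$ and $a_s$ as $s\uparrow s_0$. They are phases of tilt $s_0$, and $\bar a\le Y$. The fronts of tilt $s_0$ between $\bar b^k$ and $\bar a$ dominate the corresponding fronts of every tilt $s<s_0$. So Lemma \ref{lem:link} applies with $p=\bar b^{k+1}$, and shows that
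\[
\lim_\Uf\E\fr{\bar b^k}{\bar a}^{0,0}_{s_0+q}(N,(v-\omega)N)\quad\text{and}\quad\lim_\Uf\E\fr{\bar a}{\bar b^k}^{0,0}_{s_0+q}(N,vN)
\]
are both at least $\E\,\mathsf C_{s_0+q}\bar b^{k+1}$.

The sequence $\E\,\mathsf C_{s_0+q}\bar b^k$ is bounded and non-increasing. Choose $k$ such that its next decrement is less than $\eps$. Proposition \ref{prop:invasion}, with the speeds $v-\omega$ and $v$, gives $Y\ge\bar b^k$. Then $b^k$ is trivial, a contradiction.

In particular, the family $(U_s^+)$ is trivial. By monotonicity, $U_s^+\le U^-_{s_1}$ for every $s<s_0$. Since $s_0<s_1$ were arbitrary, the theorem follows.
\end{proof}

\section{Existence and uniqueness of invariant measures}\label{sec:6}

We return to \eqref{eq:model} under Assumptions \ref{assu:drift} and \ref{assu:noise}. Gaussian noise is not uniformly Lipschitz in space, so Theorem \ref{thm:discrete} does not apply directly. We first show that a small change of the input compensates for truncating the noise.

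\subsection{Truncation of the noise}
For $\psi\in H^1(\R)$, $n\in\Z$ and $t\in[0,1]$, let
\[
\xi_n^\psi(t,x):=\int_n^{n+t}\int_\R e^{-\alpha(n+t-s)}\psi(x-y)\,W(ds,dy).
\]
Let $R$ be a large integer. Put $\varphi_R:=\varphi\,\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, supported in $[-1,1]$ and equal to $1$ near $0$. With convolution in $x$, define
\[
\xi_n:=\varrho_{R^{-8}}*[\xi_n^{\varphi_R}]_{R^2},\qquad
Z^R(n+t):=\xi_n(t)+\sum_{k=1}^Re^{-\alpha(t+k-1)}\xi_{n-k}(1),\quad0<t\le1.
\]
The field $Z$ is given by the same formula with $\xi_n^\varphi$ in place of $\xi_n$ and an infinite sum. The field $Z^R$ depends on the noise only within $\ell^\infty$-distance $R+1$. It increases when $g\ge0$ is added to $W$, and $|Z^R(W+g)-Z^R(W)|\le C\|g\|_{L^2}$. Moreover, for each cell $Q$,
\begin{equation}\label{eq:tail}
\P\big(\sup\nolimits_Q|Z^R-Z|>CR^{-2}\big)\le Ce^{-cR^4}.
\end{equation}

To prove \eqref{eq:tail} for $Q=(0,1]^2$, let $N_n^\psi:=\sup_t\|\xi_n^\psi(t)\|_{H^1(-2,2)}$. Doob's inequality and Gaussian concentration give $\P(N_n^\psi>z)\le C\exp(-cz^2/\|\psi\|_{H^1}^2)$. Also $\|\varphi-\varphi_R\|_{H^1}\le CR^{-4}$. So, outside an event of probability $Ce^{-cR^4}$, we have $N_{-k}^{\varphi_R}\le cR^2$ and $N_{-k}^{\varphi-\varphi_R}\le R^{-2}$ for $0\le k\le R$, and $N_{-k}^\varphi\le k^2$ for $k>R$. By the embedding $H^1\subset C^{1/2}$, the cutoff at $R^2$ is then inactive and the mollification error is at most $CR^{-2}$. This gives \eqref{eq:tail}.

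The next proof adapts the interpolation scheme of \cite{DGRS,Se}.

\begin{lemma}\label{lem:dom}
Let $M>0$. Let $G(\zeta)$ be a bounded, measurable, non-decreasing functional of $[\zeta]_M$ which is sequentially continuous under pointwise convergence. For $|h|\le1$ and $R\ge R_0(M)$,
\[
\E G(Z+h)\le\E G(Z^R+h+C/R),\qquad\E G(Z^R+h)\le\E G(Z+h+C/R).
\]
The constants $R_0$ and $C$ do not depend on $G$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $G$ depends on finitely many cells. Let $\mathcal A$ be a set of the form $\{G>z\}$. We show that, for $|h|\le2$,
\begin{equation}\label{eq:swap}
\P(Z^R+h\in\mathcal A)\le\P(Z^{R+1}+h+CR^{-2}\in\mathcal A).
\end{equation}
The same proof works with $R$ and $R+1$ exchanged. The lemma follows by iteration, since $Z^R\to Z$ almost surely by \eqref{eq:tail}.

We change one cell at a time. Let $X$ be a field which on each cell equals $Z^R$ or $Z^{R+1}$, plus a deterministic constant in $[-3,3]$. Let $X'$ arise from $X$ by replacing $Z^R$ with $Z^{R+1}+CR^{-2}$ on one cell $Q$. By \eqref{eq:tail}, the event $E:=\{X\not\le X'\}$ has probability at most $Ce^{-cR^4}$.

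Let $Q_i$ be the box obtained by enlarging $Q$ by $2iR$ on each side. Condition on the noise outside $Q_3$, and write $\P'$ for the conditional law. Let $E_+$ be the event that $X'$, reset to $M$ on $Q_2$, lies in $\mathcal A$. Let $E_-$ be the event that $X'$, reset to $-M$ on $Q_2$, does not lie in $\mathcal A$. Then
\[
\{X\in\mathcal A,\ X'\notin\mathcal A\}\subset E\cap E_+\cap E_-.
\]
The event $E$ depends only on the noise in $Q_1$, and $E_\pm$ do not depend on it.

Increasing events of white noise are positively correlated. This follows from Harris' inequality for the integrals of $W$ over small dyadic squares, and martingale convergence. By the Cameron--Martin theorem and \eqref{eq:tail}, $\P(Z^R\ge M+4\text{ on }Q)$ is bounded below uniformly in large $R$. Hence $\P'(X'\ge M\text{ on }Q_2)\ge e^{-CR^2}$. With $p:=\P'(X'\in\mathcal A)$, a second use of positive correlation gives $p\ge e^{-CR^2}\P'(E_+)$. Symmetrically, $1-p\ge e^{-CR^2}\P'(E_-)$. Therefore
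\[
\P'(X\in\mathcal A)\le p+Ce^{CR^2-cR^4}\min(p,1-p).
\]

A shift $g$ supported in $Q_3$ changes $X'$ only on $Q_4$, and by at most $C\|g\|_{L^2}$. Let $\mathcal N$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite[Section 4.3]{Bo} gives
\[
\P'(X'+R^{-4}1_{Q_4}\in\mathcal A)\ge\mathcal N\big(\mathcal N^{-1}(p)+cR^{-4}\big)\ge p+cR^{-4}\min(p,1-p).
\]
For large $R$, it follows that $\P(X\in\mathcal A)\le\P(X'+R^{-4}1_{Q_4}\in\mathcal A)$. Perform this step for each relevant cell in turn. Each cell receives at most $CR^2$ increments $R^{-4}$, which proves \eqref{eq:swap}.
\end{proof}

\subsection{Reduction to discrete time}
Put $m^\pm(h):=\E V^\pm[Z+h](0,0)$.

\begin{proposition}\label{prop:order}
If $h<h'$, then $m^+(h)\le m^-(h')$.
\end{proposition}

\begin{proof}
\emph{Step 1: regular coefficients.} Given $\eps>0$, truncation and mollification provide $0\le\tilde J\in C_c^\infty(\R)$ and a non-decreasing Lipschitz function $\tilde f$, constant near $+\infty$ and near $-\infty$, such that for all fields $u$,
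\[
\tilde\Kc\tilde f(u-\eps)-\eps\le\Kc f^-(u)\le\Kc f^+(u)\le\tilde\Kc\tilde f(u+\eps)+\eps.
\]
Extremality gives $V^+[\zeta]\le\tilde V^+[\zeta+2\eps]+\eps$ and $V^-[\zeta]\ge\tilde V^-[\zeta-2\eps]-\eps$. Since $\eps$ is arbitrary, we may assume that $J$ and $f$ have these properties. Translating $f$, we may also assume $h=0$.

Each iterate in the construction of $V^\pm[\zeta](0,0)$ is now a functional as in Lemma \ref{lem:dom}, with a common $M$. So the inequalities of that lemma hold for $V^\pm[\zeta](0,0)$. Let $\hat Z$ be defined like $Z^R$, but with the sum over all $k\ge1$. Then $|\hat Z-Z^R|\le CR^2e^{-\alpha R}$. It therefore suffices to prove, for large $R$, for $0\le h_0\le1$ and for small $\eps>0$, that
\begin{equation}\label{eq:goal}
V^+[\hat Z+h_0](0,0)\le V^-[\hat Z+h_0+C\eps](0,0)+C\eps.
\end{equation}
We absorb $h_0$ into $f$.

\emph{Step 2: the discrete system.} For bounded $u$ and $t\in[0,1]$, let $w_0:=0$ and
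\[
w_{k+1}(t):=\int_0^te^{-\alpha(t-s)}J*f\big(e^{-\alpha s}u+\xi_n(s)+w_k(s)\big)\,ds.
\]
These iterates are bounded by $C_f:=\|J\|_{L^1}\|f\|_\infty$ and are uniformly Lipschitz in $x$. They converge to a limit $w_\infty$, uniformly in all variables. The time-one map of the field driven by $\hat Z$ is $\Psi_n^0u:=e^{-\alpha}u+\xi_n(1)+w_\infty(1)$. Define
\[
\Psi_nu:=e^{-\alpha}\varrho_\delta*u+\xi_n(1)+w_k(1).
\]
This map is built from finitely many monotone, local, Lipschitz operations. It satisfies Assumption \ref{assu:system} with $\Gamma:=(R^2+C_f+1)/(1-e^{-\alpha})$ and suitable $r$ and $\Lambda$.

The fields $\hat Z+V^\pm[\zeta]$ have a deterministic Lipschitz constant $\Lambda_0$ in $x$, independent of $\zeta$. We choose $k\ge1$ and $\delta>0$ such that $|\Psi_nu-\Psi_n^0u|\le\eps$ whenever $\Lip(u)\le\Lambda_0$.

\emph{Step 3: Assumption \ref{assu:seed}.} Let $\bar w:=\alpha^{-1}(1-e^{-\alpha})\|J\|_{L^1}\sup f$. Then
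\[
U_s^+\le\bar u_s:=(R^2+\bar w+s)/(1-e^{-\alpha}).
\]
Let $g$ be a large multiple of the indicator function of $[-T,0]\times[-T',T']$. With probability at least $3/4$, the noise $W+g$ gives $\xi_n(1,x)=R^2$ and $\xi_n(t,x)\ge-1$ for all $-T\le n<0$, $t\in[0,1]$ and $|x|\le T'-R-1$.

On this event, let $\iota_n$ be the infimum of $U_{s'}^-(W+g)(n,x)$ over $|x|\le T'-R-1-r(n+T)$. Then $\iota_{n+1}\ge e^{-\alpha}\iota_n+R^2-C_f-1$. So $\iota_n\ge R^2/2$ after a number of steps independent of $T$ and $T'$. From then on, for large $R$, the argument of $f$ in the formula for $w_k$ lies in the range where $f=\sup f$. Hence $\iota_{n+1}\ge e^{-\alpha}\iota_n+R^2+\bar w+s'$. The fixed point of this recursion is $\bar u_{s'}>\bar u_s$. Taking $T$ and then $T'$ large gives the first inequality of Assumption \ref{assu:seed}. The second is symmetric.

\emph{Step 4: comparison.} Let $\vartheta(t):=3\eps\sum_{n\le t}e^{-\alpha(t-n)}\le C\eps$. At integer times, the fields
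\[
X:=\hat Z+V^+[\hat Z],\qquad X':=\hat Z+\vartheta+V^-[\hat Z+\vartheta]
\]
satisfy $X(n+1)=\Psi_n^0X(n)$ and $X'(n+1)=\Psi_n^0X'(n)+3\eps$. Being bounded, they lie in $\mathcal X$ at these times. By Step 2,
\[
X(n+1)\le\Psi_nX(n)+\eps,\qquad X'(n+1)\ge\Psi_nX'(n)+2\eps.
\]
Theorem \ref{thm:discrete} now gives $X\le U_\eps^+\le U_{2\eps}^-\le X'$ at integer times. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Uniqueness of invariant measures}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)--(iv)]
By Proposition \ref{prop:order}, the open intervals $(m^-(h),m^+(h))$, $h\in\R$, are pairwise disjoint. So the set
\[
\mathcal E:=\{I\in\R:m^-(I/\alpha)<m^+(I/\alpha)\}
\]
is at most countable. For $I\notin\mathcal E$, the continuous stationary fields $u_I^-\le u_I^+$ have equal means, and hence coincide. Together with (i), this proves (iii).

For $I<I'$, choose $I''\in(I,I')\setminus\mathcal E$. Then $u_I^+\le u_{I''}^+=u_{I''}^-\le u_{I'}^-$, which is (ii).

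Finally, let $f$ be Lipschitz continuous, and let $\{P_t\}_{t\ge0}$ be the semigroup of \eqref{eq:model}. The law $\mu_I$ of $u_I^+(0)$ is invariant, since $u_I^+$ is a stationary adapted solution. For $I\notin\mathcal E$, part (i) gives $P_tG(u_0)\to\int_HG\,d\mu_I$ for every $u_0\in H$ and every bounded Lipschitz function $G$ on $H$. This is the asserted weak convergence. Integrating it against any invariant probability measure shows that this measure equals $\mu_I$.
\end{proof}

\end{document}
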